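# Limits of Mean Initialisation in Multiple-Intent IRL: A Sharp Discount Threshold for Reward Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiple-Intent Inverse Reinforcement Learning (MI-IRL) can be warm-started by clustering the demonstrations and taking each cluster's mean feature vector as its reward parameter. Snoswell, Singh and Ye analysed this *mean initialisation* under a separation assumption, and suggested extending their warm start to pre-trained feature maps. We ask whether any feature map, or indeed any rule that assigns a bounded reward to each demonstration and then averages, can guarantee zero regret given correct clusters and unlimited data. Experts are optimal but may randomise, and ties are broken against the learner.

For finite MDPs with $A$ actions in which every state can be initial, we prove that such a rule always exists if and only if the discount factor satisfies $\gamma\le 2/(A+1)$. We also construct MDPs on which every rule, for some perfectly separated intents, has Generalized Expected Value Difference arbitrarily close to the worst value possible for those intents.

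On $H$-layer MDPs in which every state can be initial, zero-regret rules do exist above the threshold. In the worst case, however, their best relative action gap is $\big(2/(\gamma(A+1))\big)^{H+o(H)}$.

## 1 Introduction

Inverse Reinforcement Learning (IRL) explains behaviour by a reward function. When a dataset mixes several unlabelled intents, the usual approach fits an ensemble of rewards by Expectation Maximization (EM) [2], which is costly and depends on its starting point. The LiMIIRL algorithm of Snoswell, Singh and Ye [1] offers a starting point that needs no planning. It clusters the demonstrations in feature space and reads each cluster mean as a reward.

Theorem 1 of [1] shows that one EM step barely changes the resulting cluster assignments. Its assumption asks for more than distance between clusters. The feature vector of a typical trajectory, used as a reward, must already rank its expert's typical trajectories above every trajectory that the expert cannot produce. One might hope that better features would make such an assumption unnecessary, so that correct clusters alone give correct rewards.

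We show that no feature map achieves this in general, even one of unrestricted dimension designed with full knowledge of the dynamics. The obstacle is averaging itself. Once $\gamma>2/(A+1)$, there is a single MDP on which every way of averaging per-demonstration rewards, for some randomising expert, makes optimal an action that the expert never takes. The constant $2/(A+1)$ is exact for every $A\ge2$ among MDPs in which every state can be initial. The closest previous result that we know of refutes one particular rule [5].

Section 3 defines averaging rules and establishes the threshold. Section 4 bounds the resulting loss in the ensemble metric of [1], and Section 5 treats finite horizons. Sections 2 and 6 give background and related work. Proofs of the lemmas and theorems are in the appendix.

## 2 Background

An environment is a finite MDP without reward, $\langle\mathcal S,\mathcal A,p_0,T,\gamma\rangle$, with $\mathcal A=\{0,\dots,A-1\}$, $A\ge2$ and $\gamma\in(0,1)$. Transition probabilities may sum to less than one, in which case the missing mass ends the episode. The MDP has *exploring starts* if $p_0(s)>0$ for all $s$.

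A reward is a function $R$ of state-action pairs $e=(s,a)$. Transition-based rewards are replaced by their expectations. Let $\Pi=\mathcal A^{\mathcal S}$ be the set of deterministic stationary policies. We write $Q^\sigma_R,Q^*_R,V^*_R$ for the usual value functions, and $J_R(\pi)$ for the expected return from $p_0$. The *gap* of a pair is
$$g_R(s,a)=V^*_R(s)-Q^*_R(s,a).$$
A policy is optimal exactly when it uses only pairs of zero gap. A reward is *flat* if all its gaps vanish.

We write $R\sim R'$ if there are $\lambda>0$ and $u:\mathcal S\to\mathbb R$ such that
$$Q^\sigma_R(s,a)=\lambda Q^\sigma_{R'}(s,a)+u(s)\quad\text{for all }\sigma\in\Pi,\ s,\ a.$$
This implies $g_R=\lambda g_{R'}$.

An *expert* is any policy. In particular, it may draw a member of $\Pi$ at the start of each episode, as when a cluster pools several demonstrators who share an intent. An expert *avoids* $e$ if $e$ occurs with probability zero.

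The Expected Value Difference $\mathrm{EVD}(R,\hat R)$ is the regret under $R$ of an optimal policy for $\hat R$. If there are several such policies, we take the worst. For a true ensemble $\{\rho_j,R_j\}$ and a learned ensemble $\{\hat\rho_i,\hat R_i\}$, the Generalized EVD of [1] is
$$\mathrm{GEVD}=\min_w\sum_{j,i}w_{ji}\,\mathrm{EVD}(R_j,\hat R_i),$$
where $w\ge0$ has marginals $\rho$ and $\hat\rho$. We use the tighter normalisation recommended in [1], which divides by $\sum_j\rho_j(\max_\pi J_{R_j}(\pi)-\min_\pi J_{R_j}(\pi))$. The normalised GEVD lies in $[0,1]$.

## 3 Averaging Rules

An *averaging rule* is a bounded measurable map $\tau\mapsto\hat R_\tau$ from trajectories to rewards. It may depend on the MDP in any way. A cluster is assigned the average of $\hat R_\tau$ over its members. With correct clusters and unlimited data, the reward learned from expert $\pi$ is therefore
$$\hat R_\pi=\mathbb E_{\tau\sim\pi}\hat R_\tau .$$

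Mean initialisation with a feature map $\psi$ is the rule
$$\hat R_\tau(s,a)=\psi(\tau)^\top\,\mathbb E_{s'}\psi(s,a,s'),\qquad \psi(\tau)=\sum_t\gamma^{t-1}\psi(s_t,a_t,s_{t+1}).$$
For this rule, $\hat R_\pi$ depends only on the discounted occupancy measure of $\pi$. The experts in our lower bounds can then be taken to be stationary stochastic policies [15, §6.9].

The definition also covers truncated trajectories, fixed shifts and whitening of the features, and kernel embeddings. It even covers running an arbitrary IRL solver with bounded output on each demonstration and averaging the results.

**Definition 1 (Soundness).** A rule is *sound* if $g_{\hat R_\pi}(e)>0$ whenever an expert $\pi$ avoids $e$.

With exploring starts, soundness is equivalent to having $\mathrm{EVD}(R,\hat R_\pi)=0$ whenever $\pi$ is optimal for $R$. Indeed, under a sound rule the learned policy uses only pairs that $\pi$ uses, and these have zero gap under $R$. Conversely, if $\pi$ avoids $e$ and $g_{\hat R_\pi}(e)=0$, then $\pi$ is optimal for $R=-\mathbb I_e$ and the EVD is positive.

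Our lower bound gives a stronger form of failure, which does not rest on an isolated tie.

**Definition 2 (Breaking).** A rule *breaks* if there is an expert $\pi$ such that either

1. at some state, $\pi$ avoids every action that is optimal for $\hat R_\pi$; or
2. $\pi$ avoids some pair, and $\hat R_\pi$ is flat.

The first failure occurs under any tie-breaking. By continuity of $Q^*$, it also occurs almost surely for all sufficiently large samples from $\pi$. In the second, the learned reward expresses no preference between any two policies.

### 3.1 Theoretical Analysis

Fix a rule. For $e=(s,a)$, let
$$C_e=\operatorname{conv}\{\hat R_\sigma:\sigma\in\Pi,\ \sigma(s)\ne a\}.$$
Each member of $C_e$ is learned from some expert that avoids $e$. We first show that these convex sets must together be large.

**Lemma 1.** *If the rule does not break, then for every non-flat reward $R^\circ$ there are a pair $e$ and a reward $R\in C_e$ with $R\sim R^\circ$.*

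Convexity, on the other hand, constrains each set. One randomised alternative must compete with $e$ for all rewards in $C_e$ at once.

**Lemma 2.** *If the rule does not break, then for every $e=(s,a)$ and $y\in\Pi$ there is a distribution $\nu_{e,y}$ on $(\mathcal A\setminus\{a\})\times\Pi$ such that*
$$\mathbb E_{(b,\sigma)\sim\nu_{e,y}}Q^\sigma_R(s,b)\ \ge\ Q^y_R(s,a)\qquad\text{for all }R\in C_e.\tag{1}$$

We now build MDPs in which these two requirements conflict. Take a finite set $X$ of *signals* and a non-empty subset $X_a$ for each action, and put
$$d=\min_{a\ne b}|X_b\setminus X_a|/|X_b|.$$
Fix integers $H>\ell\ge1$ and $m\ge1$, and a probability $\alpha\in(0,1]$.

- The states are the tuples $(h,x_1,\dots,x_\ell,j)\in[H]\times X^\ell\times[m]$. We call $h$ the *layer*. The initial distribution is uniform.
- Action $a$ ends the episode with probability $1-\alpha$. Otherwise it leads to $(h+1,x_2,\dots,x_\ell,x,j')$, where $x\in X_a$ and $j'\in[m]$ are independent and uniform.
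- In the **ring**, layer $H+1$ means layer $1$. In the **chain**, the episode ends after layer $H$.

A state, and each pair at that state, is called *deep* if it lies anywhere in the ring, or in a layer $h\le H-\ell$ of the chain.

**Lemma 3.** *Let $r\in(0,1]$, with $r=1$ for the ring. Suppose that $\beta=\alpha\gamma r<1$ and*
$$(A-1)\Big(\frac d2\sum_{i=1}^{\ell}\beta^i-\frac{\beta^{\ell+1}}{1-\beta}\Big)>1.\tag{2}$$
*Then, for all sufficiently large $m$, the following holds for every rule that does not break. There is a reward*
$$R^\circ(s,a)=-r^{h-1}c_s(a)\qquad(s\text{ in layer }h),$$
*where each $c_s$ has one zero entry and all other entries in $[1,A-1]$, such that no deep pair $e$ has an $R\in C_e$ with $R\sim R^\circ$.*

To see the idea, take $A=2$, $X_a=\{a\}$ and $\alpha=r=1$. At every state, let a fair coin decide which action is free and which costs one. For $\ell$ steps, the two actions at $s$ lead to disjoint sets of states. Choose $y$ to follow the coins in the future of $a$, while revealing nothing about the other coins. The alternative in (1) then pays about $1/2$ per step, or about $\gamma/(2(1-\gamma))$ in total. For $\gamma>2/3$, this exceeds the single unit that it can save at $s$.

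Lemmas 1 and 3 give the negative half of our main result.

**Theorem 1.** *Let $A\ge2$ and $\gamma\in(0,1)$.*

*(a) If $\gamma\le2/(A+1)$, every finite MDP with $A$ actions, discount $\gamma$ and exploring starts has a sound averaging rule.*

*(b) If $\gamma>2/(A+1)$, there is such an MDP on which every averaging rule breaks. In particular, mean initialisation breaks there for every feature map.*

Thus averaging can fail with two actions once $\gamma>2/3$, and with four once $\gamma>2/5$. The rule in (a) places the actions on a directed cycle and charges each one its distance to the demonstrated action.

Part (b) needs experts that randomise. With exploring starts, the rule $\hat R_\tau(s,a)=-\mathbb I(s=s_1,\,a\ne a_1)$ recovers every deterministic stationary expert at any discount. Randomising experts are part of the setting of [1], whose benchmark uses stochastic optimal policies.

## 4 Reward Ensemble Performance

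Theorem 1 shows that some regret is unavoidable. The regret can in fact be nearly as large as possible, despite the optimistic matching that GEVD performs.

**Theorem 2.** *For all $\gamma,\eta\in(0,1)$ and $K\ge1$, there is a finite MDP with discount $\gamma$, a single initial state and $O(K+1/\gamma+1/\eta)$ actions per state that has the following property. For every averaging rule, there are $K$ rewards $R_j$ with optimal experts $\pi_j$ such that the ensemble of learned rewards $\hat R_{\pi_j}$ has normalised GEVD at least $1-\eta$, for all true and learned mixture weights.*

*The rewards are linear in a feature map $\phi$ that does not depend on the rule. Under $\phi$, the $K$ clusters have radius at most $1/(1-\gamma)$ and can be placed arbitrarily far apart.*

Distance between clusters therefore cannot, by itself, give mean initialisation a regret guarantee.

The cluster means do contain enough information. The map $\phi$ in the proof is a scaled one-hot encoding of pairs. Penalising exactly those coordinates where the cluster mean is zero confines the learned policy to pairs that the expert uses. With the true weights, this gives GEVD zero. The loss in Theorem 2 comes from requiring the reward to depend linearly on the distribution of demonstrations.

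## 5 Finite Horizons

An MDP has *$H$ layers* if its states are partitioned so that transitions lead from layer $h$ to layer $h+1$, and episodes end after layer $H$. Here we also allow $\gamma=1$.

With exploring starts, such MDPs have sound rules, because earlier decisions can be given much larger rewards than later ones. We measure how uneven the rewards must be by the *margin* of a rule,
$$\inf_{\pi}\ \inf_{e\text{ avoided by }\pi}\ \frac{g_{\hat R_\pi}(e)}{\max_{e'}g_{\hat R_\pi}(e')},\qquad 0/0:=0.$$
The margin is unchanged by rescaling and by potential shaping [12]. A positive margin implies soundness. A small margin means that a relatively small bonus on one pair makes an undemonstrated action optimal.

Let $M(H)$ be the infimum, over finite $H$-layer MDPs with $A$ actions, discount $\gamma$ and exploring starts, of the supremum of the margin over all rules.

**Theorem 3.** *For fixed $A\ge2$ and $2/(A+1)<\gamma\le1$, we have $M(H)>0$ for all $H$, and*
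$$M(H)=\Big(\frac{2}{\gamma(A+1)}\Big)^{H+o(H)}\qquad(H\to\infty).$$

For example, with four actions and no discounting, the worst-case margin decays at the rate $0.4^H$.

## 6 Related Work

**Mean features as rewards.** Our results do not contradict Theorem 1 of [1], which concerns cluster assignments under an explicit assumption. Averaged embeddings of demonstrated states are also used as task vectors for zero-shot imitation with forward-backward representations [3, 4]. The closest result to ours is a two-state example of Wantlin et al. [5, Appendix A.2], in which this particular inference rule misidentifies the expert. Their example leaves open whether another embedding, or access to actions or whole trajectories, could repair averaging. Theorem 1(b) excludes all of these for randomising experts.

**Nonlinear reward inference.** Feature matching [8] obtains a good policy from mean features by repeated planning. Rewarding the support of the demonstrations, as in Section 4, was proposed by Wang et al. [6] and analysed for deterministic experts by Ciosek [7]. Neither method is an averaging rule.

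**Aggregation.** The rewards that make a fixed policy optimal form a convex set [17], so rewards with a common optimal policy can be averaged safely. Our demonstrators share a reward but need not share a policy. Averaging rules resemble scoring rules in voting [11]. Other negative results on aggregation in MDPs concern experts with conflicting objectives [9] or objectives with different discounts [10]. Neither occurs within one of our clusters.

**Techniques.** Lemma 1 uses the fixed-point argument for variational inequalities [13], together with potential shaping [12]. The hitting-time bound in the appendix is a truncated form of the known fact that a directed cycle minimises Kemeny's constant [14].

## 7 Conclusion

We determined the discount factors at which reward averaging can always be made sound under exploring starts, and the exponential cost in margin that finite horizons impose above that threshold. We also showed that, for every averaging rule, perfect clustering can coexist with nearly maximal normalised GEVD.

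These are worst-case results. The hard MDPs are stochastic, and the hard experts depend on the rule. The penalised behaviour in Theorem 2 is rare, so the loss is large relative to the range of policy values but small relative to the largest per-step reward. We make no claim about the maximum likelihood initialisation of [1] or about later EM iterations.

The rule in Theorem 1(a) is not a mean initialisation, so the threshold for that smaller class may be lower. Finding it, and finding the threshold for deterministic dynamics, are open problems.

## Appendix: Additional Lemma and Proofs

We need one elementary fact about Markov chains.

**Lemma 4.** *Let $W$ be a stochastic matrix on $\mathcal A$. For the Markov chain $W$ started at $a$, let $N_z\in\{0,1,\dots,\infty\}$ be the first time that it is at $z$, and put $c_{W,z}(a)=\mathbb E\min(N_z,A-1)$. Then:*

*(a) $c_{W,z}(z)=0$, and $1\le c_{W,z}(a)\le A-1$ for $a\ne z$;*

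*(b) $c_{W,z}(a)\le1+\sum_bW(a,b)\,c_{W,z}(b)$;*

*(c) $\frac1A\sum_zc_{W,z}(a)\ge(A-1)/2$ for every $a$.*

*Proof.* Part (a) is immediate, as is (b) when $a=z$. For $a\ne z$, condition on the first step and use $\min(1+N,A-1)\le1+\min(N,A-1)$.

For (c), the finite values of $N_z$ along any path are distinct for distinct $z$. The $i$-th smallest truncated value is therefore at least $i-1$, and the truncated values sum to at least $A(A-1)/2$. ∎

### Proof of Lemma 1

Let $p=(p_s)_s$ range over the product $P$ of the probability simplices on $\mathcal A$. Let $\pi_p$ be the expert that draws $\sigma(s)\sim p_s$ independently for all $s$ and then follows $\sigma$. The reward $R(p)=\hat R_{\pi_p}$ is continuous in $p$. If $p_s(a)=0$, then $\pi_p$ avoids $(s,a)$ and $R(p)\in C_{(s,a)}$.

For $\lambda\ge0$, define
$$D=Q^*_{R(p)}-\lambda Q^*_{R^\circ},\qquad \omega=\sum_s\Big(\max_aD(s,a)-\min_aD(s,a)\Big),\qquad p_{\min}=\min_{s,a}p_s(a).$$
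These are continuous in $(p,\lambda)$. Since $Q^*_{R(p)}$ is bounded and $R^\circ$ is not flat, there is $\Lambda>0$ such that $\omega>1$ at $\lambda=\Lambda$ for all $p$.

On $Z=P\times[0,\Lambda]$, consider the vector field $G=(-D,\ p_{\min}-\omega)$. By Brouwer's theorem, the map $x\mapsto\operatorname{Proj}_Z(x+G(x))$ has a fixed point $x=(p,\lambda)$. At this point, $\langle G(x),x'-x\rangle\le0$ for all $x'\in Z$. Varying one factor of $Z$ at a time gives three facts:

- each $p_s$ is supported on the minimisers of $D(s,\cdot)$;
- if $\lambda>0$, then $\omega\le p_{\min}$;
- if $\lambda<\Lambda$, then $p_{\min}\le\omega$.

The second fact excludes $\lambda=\Lambda$, so $p_{\min}\le\omega$. If $p_{\min}$ were positive, the first fact would give $\omega=0$, a contradiction. Hence $p_{\min}=0$, and there is a pair $e$ that $\pi_p$ avoids, with $R(p)\in C_e$.

Suppose that $\lambda=0$, so that $D=Q^*_{R(p)}$. If some $D(s,\cdot)$ is not constant, then $\pi_p$ avoids all its maximisers. Otherwise $R(p)$ is flat. The rule breaks in both cases, so we must have $\lambda>0$.

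The second fact now gives $\omega=0$. That is, $Q^*_{R(p)}(s,a)=\lambda Q^*_{R^\circ}(s,a)+u(s)$ for some function $u$. The Bellman equation yields
$$R(p)(s,a)=\lambda R^\circ(s,a)+u(s)-\gamma\sum_{s'}T(s,a,s')u(s').$$
The terms in $u$ telescope under every policy, so $R(p)\sim R^\circ$. ∎

### Proof of Lemma 2

Let $R\in C_e$. It is learned from an expert that avoids $e$, and the rule does not break. Some action $b\ne a$ is therefore optimal at $s$. Choosing $\sigma\in\Pi$ with $Q^\sigma_R=Q^*_R$ gives
$$Q^\sigma_R(s,b)\ge Q^*_R(s,a)\ge Q^y_R(s,a).$$
Thus
$$\min_{R\in C_e}\ \max_{b\ne a,\ \sigma\in\Pi}\ \big(Q^\sigma_R(s,b)-Q^y_R(s,a)\big)\ge0.$$
The payoff is linear in $R$, and $C_e$ is a polytope. Von Neumann's minimax theorem provides $\nu_{e,y}$. ∎

### Proof of Lemma 3

Choose $\xi>0$ so that (2) still holds with $d/2-\xi$ in place of $d/2$. Take $m$ large enough that
$$\ell AH|X|^\ell m\,\exp(-2\xi^2m)<1.\tag{3}$$
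This choice does not depend on the rule. Now fix a rule that does not break, and fix the distributions $\nu_{e,y}$ of Lemma 2.

*Step 1: a random reward.* For a deep pair $e=(s,a)$ in layer $h$, let
$$F_e=\bigcup_{i=1}^{\ell}\{\text{states in layer }h+i\text{ with }x_{\ell-i+1}\in X_a\}.$$
After $a$ is taken at $s$, the next $\ell$ states lie in $F_e$ for as long as the episode lasts. Since $H>\ell$, the layers $h,\dots,h+\ell$ are distinct. In particular, $F_e$ misses the layer of $s$.

Draw $z(t)\in\mathcal A$ uniformly and independently for all states $t$. Let $y_e\in\Pi$ agree with $z$ on $F_e$ and take action $0$ elsewhere.

For a deep state $s$, let $W_s(a,\cdot)$ be the marginal law of $b$ under $\nu_{e,y_e}$, where $e=(s,a)$. For other states, let $W_s$ be the identity matrix. In either case, $W_s$ does not depend on the values of $z$ in the layer of $s$.

Set $c_s=c_{W_s,z(s)}$. By Lemma 4(a), this defines a reward $R^\circ$ of the required form.

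*Step 2: every alternative incurs a large cost.* Fix a deep pair $e=(s,a)$ in layer $h$, and fix $1\le i\le\ell$. Draw $(b,\sigma)\sim\nu_{e,y_e}$, take $b$ at $s$, and then follow $\sigma$. Let $\mu(t,a')$ be the law of the pair reached $i$ steps later, given that the episode has not ended. Let $\mu(t)$ be its marginal on states.

Let $B$ be the part of layer $h+i$ outside $F_e$. The signal emitted by $b$ is uniform on $X_b$, and the last coordinate of the state is uniform on $[m]$. Hence
$$\sum_{t\in B}\mu(t)\ge d,\qquad \mu(t)\le1/m\ \text{ for all }t.$$
Define
$$Y_{e,i}=\sum_{t\in B}\ \sum_{a'}\mu(t,a')\,c_t(a').$$

Condition on the values of $z$ outside $B$. This fixes $y_e$, and hence $\mu$. It also fixes $W_t$ for every $t\in B$, because $B$ lies within one layer.

The terms of $Y_{e,i}$ indexed by $t$ are then independent, since each depends only on $z(t)$. The term for $t$ lies in $[0,(A-1)\mu(t)]$. By Lemma 4(c), its mean is at least $(A-1)\mu(t)/2$. Since $\sum_t\mu(t)^2\le1/m$, Hoeffding's inequality [16] shows that
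$$Y_{e,i}\ge(A-1)(d/2-\xi)\tag{4}$$
fails with probability at most $\exp(-2\xi^2m)$.

By (3) and a union bound, some $z$ satisfies (4) for all deep $e$ and all $i$. Fix such a $z$.

*Step 3: the reward violates (1).* Let $e=(s,a)$ be deep and in layer $h$. After $a$ is taken at $s$, the policy $y_e$ pays nothing for $\ell$ steps. Therefore
$$Q^{y_e}_{R^\circ}(s,a)\ge-r^{h-1}\Big(c_s(a)+(A-1)\frac{\beta^{\ell+1}}{1-\beta}\Big).$$
All rewards are non-positive, so dropping terms from a return can only increase it. Using Lemma 4(b) and (4),
$$\begin{aligned}
\mathbb E_{\nu_{e,y_e}}Q^\sigma_{R^\circ}(s,b)&\le-r^{h-1}\Big(\sum_bW_s(a,b)c_s(b)+\sum_{i=1}^\ell\beta^iY_{e,i}\Big)\\
&\le-r^{h-1}\Big(c_s(a)-1+(A-1)(d/2-\xi)\sum_{i=1}^\ell\beta^i\Big).
\end{aligned}$$
By the choice of $\xi$, this is strictly less than $Q^{y_e}_{R^\circ}(s,a)$. The same strict inequality holds for every $R\sim R^\circ$. By (1), no such $R$ belongs to $C_e$. ∎

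Under $R^\circ$, all rewards are non-positive and each state has an action of reward zero. Hence $V^*_{R^\circ}=0$ and $g_{R^\circ}=-R^\circ$. In particular, $R^\circ$ is not flat.

### Proof of Theorem 1

*(a)* For positive weights $w(s)$, consider the rule
$$\hat R_\tau(s,a)=-\frac{w(s)}{p_0(s)}\,\mathbb I(s_1=s)\,\big[(a_1-a)\bmod A\big].\tag{5}$$
Let $p_s$ be the law of the expert's first action given $s_1=s$. Then $\hat R_\pi(s,a)=-w(s)c_s(a)$, where now
$$c_s(a)=\sum_bp_s(b)\big[(b-a)\bmod A\big].$$
With actions taken modulo $A$, direct calculation gives
$$\frac1A\sum_ac_s(a)=\frac{A-1}2,\qquad c_s(a)-c_s(a+1)=1-Ap_s(a).\tag{6}$$

Let $w(s)$ be the number of states reachable from $s$, including $s$. If $t$ is reachable from $s$, then $w(t)\le w(s)$, with equality only if $s$ is reachable from $t$.

Suppose that $\pi$ avoids $(s,a)$. By (6), $c_s(a+1)=c_s(a)-1$. Put
$$U=\frac{w(s)(A-1)}{2(1-\gamma)}.$$
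We claim that $V^*(t)>-U$ for every successor $t$ of $s$, where values refer to $\hat R_\pi$.

- If $w(t)<w(s)$, the uniformly random policy has value greater than $-U$, by (6).
- If $w(t)=w(s)$, play uniformly except at $s$, where we play a minimiser of $c_s$. Every step has expected cost at most $w(s)(A-1)/2$. The state $s$ is reached with positive probability, and the cost there is strictly smaller because $c_s$ is not constant.

The condition $\gamma\le2/(A+1)$ is equivalent to $\gamma U\le w(s)$. Therefore
$$Q^*(s,a+1)>-w(s)c_s(a+1)-\gamma U\ \ge\ -w(s)c_s(a)\ \ge\ Q^*(s,a).$$
The rule is sound.

*(b)* Take the ring with $X=\mathcal A$, $X_a=\{a\}$, $\alpha=1$ and $H=\ell+1$. Then $d=1$ and $\beta=\gamma$. As $\ell\to\infty$, the left side of (2) tends to
$$\frac{(A-1)\gamma}{2(1-\gamma)}>1.$$
Fix $\ell$ satisfying (2), and then $m$ as in Lemma 3. Every pair in the ring is deep. For a rule that does not break, the reward $R^\circ$ of Lemma 3 would therefore contradict Lemma 1. ∎

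### Proof of Theorem 2

*Step 1: a ring with nearly constant occupancies.* Put
$$\beta=\min\{\gamma,\eta/2,1/9\},\qquad\alpha=\beta/\gamma,\qquad A=\lfloor8/\beta\rfloor+2,\qquad\ell=1,\qquad H=2.$$
Let $X=\mathbb F_2^q$ with $2^q>A$. Choose distinct non-zero vectors $u_a\in X$, and let $X_a=\{x:u_a\cdot x=1\}$. Then $|X_a|=|X|/2$ and $d=1/2$. The left side of (2) equals
$$(A-1)\beta\Big(\frac14-\frac\beta{1-\beta}\Big)\ge\frac{(A-1)\beta}8>1.$$
By Lemmas 1 and 3, every rule breaks on this ring once $m$ is large. Let $n=2|X|m$ be its number of states.

For any policy, let $o(t)$ be the expected discounted number of visits to $t$. At most $|X|m$ states lead to $t$, each with probability at most $2\alpha/(|X|m)$. Hence $o(t)\le1/n+2\beta\max_so(s)$, and so
$$\frac1n\le o(t)\le\frac1{(1-2\beta)n}\le\frac1{(1-\eta)n}.\tag{7}$$

*Step 2: the MDP and the experts.* Take $3K$ disjoint copies of the ring, and add an initial root state with $3K$ actions. Root action $j$ leads to a uniformly random state of copy $j$.

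Fix a rule on this MDP. It induces a rule on copy $j$: prefix a ring trajectory with root action $j$, apply the rule, and restrict the resulting reward to the copy. The copy cannot be left, so optimal actions inside it depend only on this restriction.

The induced rule breaks. In either case of Definition 2 we obtain:

- an expert $\pi_j$ that takes root action $j$;
- a state $s_j$ in copy $j$, and a non-empty set $B_j$ of actions that $\pi_j$ avoids at $s_j$;
- a deterministic optimal policy $\sigma_j$ for $\hat R_{\pi_j}$ with $\sigma_j(s_j)\in B_j$.

*Step 3: the true rewards.* Let $v_j>0$ be the largest expected discounted number of uses of $\{s_j\}\times B_j$ under any policy. Define $R_j$ to be $-1$ on these pairs, $-v_j$ on root actions other than $j$, and zero elsewhere. Policy values under $R_j$ range from $-v_j$ to $0$, and $\pi_j$ is optimal.

If $\sigma_j$ enters copy $j$, then (7) shows that its regret is at least $\gamma/n\ge(1-\eta)v_j$. Any policy that enters another copy has regret $v_j$.

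*Step 4: no matching helps.* Form a graph on $[3K]$ by joining each $j$ to the root action of $\sigma_j$, omitting loops. Every subgraph has at most as many edges as vertices, and so has a vertex of degree at most two. The graph is therefore 3-colourable.

Keep $K$ indices of one colour. For kept indices $i\ne j$, the policy $\sigma_i$ does not enter copy $j$. By Step 3,
$$\mathrm{EVD}(R_j,\hat R_{\pi_i})\ge(1-\eta)v_j\qquad\text{for all kept }i,j.$$
Every feasible matching thus costs at least $(1-\eta)\sum_j\rho_jv_j$, while the normalising constant is $\sum_j\rho_jv_j$.

Finally, let $\phi$ be the one-hot encoding of pairs, with the root coordinates multiplied by an arbitrary $L>0$. Every reward is linear in $\phi$. Each trajectory of $\pi_j$ has its feature vector within $1/(1-\gamma)$ of $L$ times the unit vector of root action $j$. These centres are $\sqrt2L$ apart. ∎

### Proof of Theorem 3

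Write $r_*=2/(\gamma(A+1))<1$.

*Lower bound on $M(H)$.* Fix $0<r<r_*$, and use rule (5) with $w(s)=r^{h-1}$ in layer $h$. Put
$$\kappa=\frac{(A-1)\gamma r}{2(1-\gamma r)}<1.$$
By (6) and comparison with the uniformly random policy, the discounted optimal continuation value after any action in layer $h$ lies in $[-\kappa r^{h-1},0]$.

If the expert avoids $(s,a)$ in layer $h$, then (6) gives
$$Q^*(s,a+1)-Q^*(s,a)\ge(1-\kappa)r^{h-1}.$$
All values $Q^*$ lie in $[-A,0]$, so all gaps are at most $A$. Hence
$$M(H)\ge(1-\kappa)r^{H-1}/A>0.$$

*Upper bound on $M(H)$.* Fix $r_*<r<1$. Take $X=\mathcal A$, $X_a=\{a\}$ and $\alpha=1$, so that $\beta=\gamma r\in(2/(A+1),1)$. Choose $\ell$ satisfying (2), which does not involve $H$. For $H>\ell$, take the chain with $m$ as in Lemma 3.

A rule that breaks has margin zero. For any other rule, let $R^\circ$ be the reward of Lemma 3. Lemma 1 gives a pair $e$ and an expert $\pi$ avoiding $e$ with $\hat R_\pi\sim R^\circ$. By Lemma 3, $e$ is not deep, so
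$$g_{R^\circ}(e)\le(A-1)r^{H-\ell}.$$
Some pair in the first layer has gap at least $1$ under $R^\circ$. The gaps of $\hat R_\pi$ are proportional to those of $R^\circ$, so
$$M(H)\le(A-1)r^{H-\ell}.$$

Taking $H$-th roots, letting $H\to\infty$, and then letting $r\to r_*$ in both bounds gives $M(H)^{1/H}\to r_*$. ∎
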